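# Analyzing convex systems of differential inequalities via Hardy fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation, so that none of its elements oscillates. We consider convex systems of differential inequalities which are semialgebraic over a Hardy field. They may contain infinitely many strict inequalities, weak inequalities and equations. We prove that if such a system has a solution on some half-line, then it has one in every maximal Hardy field containing its coefficients. No growth condition, closedness assumption or constraint qualification is needed. It follows that solvability on some half-line, with free initial values, is decidable for convex systems that are semialgebraic over the rationals, and depends semialgebraically on parameters. The inequalities that every solution must satisfy at arbitrarily large times are also characterized. The main tool is a theorem on Hardy majorants: every continuous germ has a majorant which touches it at arbitrarily large times and lies in a Hardy field extension of any prescribed countable Hardy field.

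**AMS classification (2020):** 34A40; 26A12; 12H05; 90C34; 03C64.

**Keywords:** strict inequalities; semi-infinite systems; differential inclusions; Hardy fields; existence theorems; consequence relations.

---

# 1. Introduction

We study systems of the form

$$\sigma=\{\langle a,X(t)\rangle>b,\ (a,b)\in S(t);\quad \langle a,X(t)\rangle\ge b,\ (a,b)\in W(t);\quad \langle a,X(t)\rangle=b,\ (a,b)\in E(t)\}, \tag{1.1}$$

where $X=(x,x',\dots,x^{(r)})$, $r\ge1$, the unknown $x$ is a function of $t$ with values in $\mathbb R^n$, and the sets $S(t)$, $W(t)$, $E(t)$ may be infinite. For fixed $t$, the vectors $X$ allowed by (1.1) form an evenly convex set, that is, an intersection of open halfspaces. Only its convexity will matter, so we call *convex system* any condition

$$\sigma=\{X(t)\in F(t)\},\qquad F(t)\subset\mathbb R^{n(r+1)}\ \text{convex for all large } t. \tag{1.2}$$

A *solution* is a function $x$ on some half-line $[t_0,+\infty[$, with $x^{(r-1)}$ locally absolutely continuous, that satisfies (1.2) almost everywhere. Neither $t_0$ nor the initial values are prescribed. The system is *consistent* if it has a solution. Our first aim is an existence theorem for these systems. Our second aim is to determine which inequalities they force on their solutions.

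For systems with constant data and no derivatives, Goberna and Rodríguez [6] characterize consistency by means of evenly convex hulls. They also show that the finite legal linear combinations of Kuhn [10] cease to be sufficient when there are infinitely many constraints. Derivatives bring a further obstacle. An inconsistent system may have solutions on every bounded interval while all its finite subsystems are consistent (Example 3.1). Many classical questions ask whether a convex system is consistent, among them non-oscillation, blow-up in finite time, and the existence of positive supersolutions in exterior domains. Table 1 lists some representative results.

| Ref. | Year | Constraints | Coefficients | Solutions covered |
|---|---|---|---|---|
| [9] | 1893 | $x>0$, $x''+qx=0$ | $q$ compared with $1/(4t^2)$ | all |
| [4] | 1984 | closed convex inclusion | constant | bounded |
| [6] | 2006 | arbitrary linear, no derivatives | constant | all |
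| [13] | 2015 | affine equation and a polyhedron | constant | all |
| [1], [2] | 2017, 2023 | semialgebraic | Hardy field | Hardy germs only |
| [8], [16] | 2026 | polyhedral, discrete time | constant | all |

*Table 1*

Aschenbrenner, van den Dries and van der Hoeven [1, 2] have made solvability *within* Hardy fields an algebraic question, with the same answer as in the field $\mathbb T$ of logarithmic-exponential transseries. This does not settle the consistency of $\sigma$, because a system may have only oscillating solutions. Theorem 3.1 shows that convexity excludes this possibility:

*A consistent convex system that is semialgebraic over a maximal Hardy field $H$ has a solution in $H^n$.*

We know of no earlier result of this kind that is free of growth assumptions. Such assumptions would leave out even simple autonomous systems, all of whose solutions grow at least doubly exponentially (Example 3.1).

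The proof normalizes a given solution by an affine change of variables with Hardy coefficients, so that it becomes bounded and oscillates in every remaining direction. Separation then shows that a convex system which allows such an oscillation has room for a convergent solution. The normalization rests on Theorem 2.1, which provides a Hardy majorant touching a given function at arbitrarily large times.

Theorem 2.1 is an analogue of Valiron's theorem on proximate orders (see [11]), and it refines the existence of large Hardy germs due to Sjödin [15] and Boshernitzan [5]. Two ideas in its proof come from earlier work. One is the analysis of cuts by repeated logarithmic differentiation [7, 3]. The other is the construction of Hardy germs by slowly passing from one approximation to the next [3]. What we add is a way of steering this construction so that contact occurs.

Section 2 deals with Hardy majorants. Section 3 contains the existence theorem, the decision procedure and an application to elliptic inequalities. Section 4 deals with consequence relations.

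We now fix the notation. Functions are identified with their germs at $+\infty$. "Eventually" means for all large $t$, and "frequently" means for arbitrarily large $t$. Relations between germs are meant to hold eventually. We write $f\preceq g$ for $f=O(g)$, $f\prec g$ for $f=o(g)$, and $f^\dagger=f'/f$. Integrability refers to a neighbourhood of $+\infty$.

A Hardy field is ordered by the eventual sign. Its bounded elements converge and have integrable derivatives. An integrable element is $\prec$ every non-integrable one. Each Hardy field lies in a maximal one, and maximal Hardy fields contain $\mathbb R(t)$ and are closed under integration, $\exp$ and $\log$. A germ is *$K$-hardian* if it belongs to a Hardy field containing $K$.

The system (1.2) is *semialgebraic over* a Hardy field $K$ if

$$F(t)=\{X\mid (c(t),X)\in\Phi\}\quad\text{eventually},$$

for some semialgebraic set $\Phi$ and some finite tuple $c$ of elements of $K$. By the Tarski–Seidenberg theorem, this holds for (1.1) whenever $S$, $W$ and $E$ have the same form. We say just *semialgebraic* if $c(t)=t$, and *rational* if moreover $\Phi$ is defined with rational coefficients. By quantifier elimination, a formula of ordered rings holds for a tuple of a real closed Hardy field if and only if it eventually holds in $\mathbb R$ for the values of the tuple. We use this without further mention.

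We call a Hardy field *closed* if it is elementarily equivalent to $\mathbb T$ as an ordered differential field with the relation $\preceq$. These are the Hardy fields that are "$H$-closed" in the terminology of [2]. We shall use the following known results.

**Proposition 1.1** ([2] and [1, Chapter 16]).

*(i) Every maximal Hardy field is closed.*

*(ii) Every inclusion between closed Hardy fields is elementary.*

*(iii) The theory of $\mathbb T$ is decidable. For each of its formulas $\vartheta(p)$ there is a formula $\vartheta^*(p)$ of ordered rings, without parameters, which is equivalent to it for tuples $p$ of constants in all models.*

The last assertion is [1, Proposition 16.6.7], applied in a model whose constants are the real algebraic numbers. By (i), (ii) and the Löwenheim–Skolem theorem, every countable Hardy field lies in a countable closed one, and the union of a chain of closed Hardy fields is closed.

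**Proposition 1.2** ([1]). *Let $K$ be a closed Hardy field.*

*(i) $K$ is real closed and contains the limits of its bounded elements. Each element of $K$ has a primitive in $K$, and equals $g^\dagger$ for some $g>0$ in $K$.*

*(ii) Every linear differential operator of positive order over $K[\mathrm i]$ is a product of operators of order one. If $\varphi\in K$ is positive and non-integrable and $b,c\in K[\mathrm i]$ are bounded, then $y-b\varphi^{-1}y'=c$ has a bounded solution in $K[\mathrm i]$.*

*(iii) Let $\alpha_j,g_j\in K$ satisfy $0<g_{j+1}\prec g_j$ and $\alpha_{j+1}-\alpha_j\preceq g_j$ for $j\in\mathbb N$. Assume that no $a\in K$ satisfies $a-\alpha_j\preceq g_j$ for all $j$. Then, for each nonzero differential polynomial $P$ over $K$, there are $j$ and a non-integrable $\varphi>0$ in $K$ such that $P(\alpha_j)\neq0$ and*

$$P(\alpha_j+g_jY)=P(\alpha_j)\big(1+Q(Y,\delta Y,\delta^2Y,\dots)\big),\qquad \delta=\varphi^{-1}\tfrac{d}{dt},$$

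*where $Q$ is a polynomial whose coefficients are $\prec1$.*

Part (ii) holds because $K[\mathrm i]$ is linearly closed and newtonian [1, Sections 5.8 and 14.5], and the equation has Newton degree one. Part (iii) says that $Z(K,\ell)=\emptyset$, in the notation of [1, Section 11.4], for a pseudolimit $\ell$ of $(\alpha_j)$. Otherwise [1, Lemma 11.4.8] would give a proper immediate differentially algebraic extension of $K$, contrary to [1, Theorem 14.0.2].

**Proposition 1.3** ([15], [5]). *Every continuous germ is bounded above by an element of some Hardy field.*

# 2. Hardy majorants

We begin with a test for being $K$-hardian.

**Lemma 2.1.** *Let $K$ be a Hardy field, and let $e_0,e_1,\dots$ be positive $C^1$ germs with $e_i^\dagger\in K\pm e_{i+1}$. Assume, for each $i\ge1$, that $e_i$ is not integrable, that $e_{i+1}\prec e_i$, and that every $a\in K$ satisfies $a\prec e_i$ or $e_i\prec a$. Then $e_0$ is $K$-hardian.*

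**Proof.** Let $\mu=a\,e_0^{k_0}\cdots e_l^{k_l}$, with $0\ne a\in K$ and integer exponents not all zero. Let $j$ be the first index with $k_j\ne0$. Then

$$\mu^\dagger=b\pm k_je_{j+1}+o(e_{j+1}),\qquad b\in K.$$

Since $b\prec e_{j+1}$ or $e_{j+1}\prec b$, the germ $\mu^\dagger$ has constant sign and $|\mu^\dagger|\ge e_{j+1}/2$. Hence $|\mu|$ tends to $0$ or to $+\infty$.

It follows that a nonzero polynomial over $K$ in the $e_i$ has one term which dominates the others, so it is eventually nonzero. The ring $K[e_0,e_1,\dots]$ is closed under differentiation. Its field of fractions is therefore a Hardy field. $\square$

**Corollary 2.1.** *If $K$ is a countable closed Hardy field and $g$ is a locally bounded germ, then some $K$-hardian germ exceeds $|g|$.*

**Proof.** Countably many locally bounded germs have a continuous majorant. So, by Proposition 1.3, some maximal Hardy field $H$ has an element $e_0$ which exceeds $|g|$ and all of $K$.

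If $e\in H$ exceeds $K$, then so does $\sqrt{\log e}$, by Proposition 1.2(i). In particular $(\sqrt{\log e})'>1$, so that $e^\dagger>2\sqrt{\log e}$ exceeds $K$. Moreover $e^\dagger\prec e$, because $(1/e)'\to0$. Thus Lemma 2.1 applies with $e_{i+1}=e_i^\dagger$. $\square$

Let $K$ be a closed Hardy field. A *cut* is a partition $(A,B)$ of $K$ into nonempty sets with $A<B$, such that $A$ has no maximum and $B$ has no minimum. A *bracket* is an interval $[\alpha,\beta]$ with $\alpha\in A$ and $\beta\in B$. Given $a\in K$, put $s=1$ if $a\in A$ and $s=-1$ if $a\in B$, and consider

$$D=\{d\in K\mid d>0,\ a\text{ and }a+sd\text{ lie on the same side of the cut}\}.$$

We call $a$ a *centre* of the cut if $2D\subset D$. In that case we define, for germs $y$ with $s(y-a)>0$,

$$\Lambda(y)=\big(s\log|y-a|\big)'=\frac{(y-a)'}{|y-a|}.$$

Observe that $s\log|y-a|$ is an increasing function of $y$. We apply $\Lambda$ to a set by restricting the set to the domain of $\Lambda$.

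**Lemma 2.2.** *If $a$ is a centre of $(A,B)$, then $(\Lambda A,\Lambda B)$ is a cut, called the derived cut. If a germ $y$ satisfies $\Lambda(y)\ge\beta^*$ for some $\beta^*\in\Lambda B$, then $y\geq\beta$ for some $\beta\in B$. The symmetric statement holds for $A$.*

**Proof.** If $d\in D$ and $0<e\notin D$, then $d\prec e$, so $d^\dagger<e^\dagger$. Hence $\Lambda A<\Lambda B$. These sets cover $K$ by Proposition 1.2(i). Multiplying $y-a$ by $1\pm1/g$, where $g\in K$ tends to $+\infty$, keeps $y\in K$ on its side of the cut and moves $\Lambda(y)$ in either direction. So the derived cut has no endpoints.

Let $\Lambda(y)\ge\Lambda(\beta)$ with $\beta\in B$. Then $s\log|y-a|-s\log|\beta-a|$ is bounded below. Hence $y\ge a+\rho(\beta-a)$ for a suitable rational $\rho>0$, and this germ belongs to $B$. $\square$

Starting from a cut $(A_0,B_0)$, we derive repeatedly for as long as centres exist. We denote by $a_i,s_i,D_i,\Lambda_i$ the objects associated with $(A_i,B_i)$. A *string* with *top* $y_N$ is a tuple of functions $(y_0,\dots,y_N)$, with $y_N$ continuous, such that

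$$s_i(y_i-a_i)>0,\qquad \Lambda_i(y_i)=y_{i+1}\qquad(i<N).$$

We write $e_i=|y_i-a_i|$.

On a half-line $[T,+\infty[$ with $T$ large, a string is obtained from its top and its values at $T$ by $N$ successive quadratures. So it exists on the whole half-line. It increases with the top, and it depends continuously on the top for locally uniform convergence.

**Lemma 2.3.** *Assume that every sequence of successive derivations of $(A_0,B_0)$ can be continued. Then the centres can be chosen so that the following statements hold.*

*(i) Each $D_i$, $i\ge1$, contains a non-integrable germ.*

*(ii) Given $i\le N$ and a bracket of $(A_i,B_i)$, there is a bracket of $(A_N,B_N)$ such that, whenever the top of a string eventually lies in the second bracket, $y_i$ eventually lies in the first.*

*(iii) Either $D_1\supsetneq D_2\supsetneq\cdots$, or there is $m\ge1$ with $D_1\supsetneq\cdots\supsetneq D_m=D_{m+1}=\cdots$. In the second case there is a non-integrable $\varphi\in D_m$ such that $D_m$ has elements $\succ\varphi$, and all strings satisfy $e_{i+1}=(e_i/\varphi)^\dagger$ for $i\geq m$.*

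**Proof.** Let $\Gamma_i=\{g\in K\mid g>0,\ gD_i=D_i\}$. It is a convex multiplicative group containing every positive $g\in K$ with a finite nonzero limit. A positive $d$ belongs to $D_{i+1}$ exactly when translation by $d$ preserves the cut $(A_{i+1},B_{i+1})$. Since $(ge)^\dagger=g^\dagger+e^\dagger$, we get

$$D_{i+1}=\{g^\dagger\mid g\in\Gamma_i,\ g^\dagger>0\}. \tag{2.1}$$

(i) By (2.1), $D_i$ contains all the positive integrable elements of $K$. Suppose it contains no others. Every candidate centre of the next cut has the form $s_ic^\dagger$ with $c>0$.

If $c$ is not integrable, let $h\in K$ be a primitive of $c$. Then $c/h$ is not integrable, while $c/h^2$ is. So a displacement of size $h^\dagger$ from the candidate does not cross the cut, and one of size $2h^\dagger$ does. If $c$ is integrable, the same argument works with $h=\int_t^\infty c$, comparing $c/\sqrt h$ and $c/h$. Thus the next cut has no centre, contrary to the assumption.

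(ii) By induction, it suffices to treat $N=i+1$. By (i) and (2.1), $\Gamma_i$ contains some $g\succ1$. Shrink the given bracket $[\alpha,\beta]$ so that it lies in the domain of $\Lambda_i$. Then $[\Lambda_i(\alpha)+g^\dagger,\ \Lambda_i(\beta)-g^\dagger]$ is a bracket. Since $\log g\to+\infty$, integration shows that it has the required property.

(iii) Let $i\ge1$, and let $\varphi\in D_i$ be non-integrable. If $g\in\Gamma_i$ and $g^\dagger>0$, then $g^\dagger/g=-(1/g)'$ is integrable, so that

$$g^\dagger\prec g\varphi\in D_i. \tag{2.2}$$

Hence $D_{i+1}\subset D_i$. By (2.1), $D_{i+1}$ depends only on $D_i$. So, if $D_{m+1}=D_m=:D$ for a first $m\ge1$, then $D_i=D$ and $\Gamma_i=\Gamma_m=:\Gamma$ for all $i\ge m$.

Fix a non-integrable $\varphi\in D$. By (2.1) and (2.2), every element of $D$ is below some element of $\Gamma\varphi\subset D$. Therefore, when $g^\dagger>0$,

$$g\varphi\in D\iff g\in\Gamma\iff g^\dagger\in D.$$

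This says that, for $i\ge m$, we may take $a_{i+1}=s_i\varphi^\dagger$, with $s_{i+1}=s_i$. Then $e_i^\dagger=s_iy_{i+1}=\varphi^\dagger+e_{i+1}$. Finally, $g\varphi\succ\varphi$ belongs to $D$ for any $g\succ 1$ in $\Gamma$. $\square$

**Theorem 2.1.** *Let $K$ be a countable Hardy field, and let $f:[t_0,+\infty[\,\to[-\infty,+\infty[$ be upper semicontinuous and not eventually equal to $-\infty$. Then there is a $K$-hardian germ $y$ such that $y\ge f$ eventually and $y=f$ frequently.*

**Proof.** Suppose that there is no such germ. Then every $K$-hardian germ $a$ satisfies either $a<f$ frequently or $a>f$ eventually. We may enlarge $K$, as long as it remains countable.

*Step 1: the cut of $f$.* Let $A_0$ and $B_0$ be the sets of elements of $K$ satisfying the first and the second alternative, respectively. We arrange that $K$ is closed and that:

(a) $(A_0,B_0)$ is a cut;

(b) for any $a_0,\dots,a_{N-1},\alpha,\beta\in K$ and any signs $s_0,\dots,s_{N-1}$, the field $K$ contains the supremum of the rationals $\rho\in[0,1]$ for which some string with these data and with top $\alpha+\rho(\beta-\alpha)$ satisfies $y_0<f$ frequently (with $\sup\emptyset=0$).

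Corollary 2.1 allows us to adjoin an element above $f$, and an element below $f$ along a sequence tending to $+\infty$. Given $\beta\in B_0$, it allows us to adjoin $\beta-1/y>f$, by taking $y>1/(\beta-f)$. Likewise, given $\alpha\in A_0$, we can adjoin $\alpha+1/y$, with $y>0$, which is still frequently below $f$. Real constants can always be adjoined. These are countably many requirements, so the union of a countable chain of closed Hardy fields satisfies (a) and (b).

Now derive $(A_0,B_0)$ repeatedly. By Lemma 2.2, a string whose top is eventually equal to $c\in K$ satisfies

$$c\in B_N\ \Rightarrow\ y_0>f\ \text{eventually},\qquad c\in A_N\ \Rightarrow\ y_0<f\ \text{frequently}. \tag{2.3}$$

*Step 2: requirements which make $y_0$ hardian.* We define, for $k=1,2,\dots$, a level $N(k)$ and a finite list $(R_k)$ of pointwise inequalities on strings $(y_0,\dots,y_{N(k)})$.

*Case 1: some sequence of derivations ends at a cut $(A_N,B_N)$ without a centre.* Take a bracket $[\alpha,\alpha+g]$ of this cut. By (b) and (2.3), $K$ contains the constant

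$$c=\sup\{\rho\in\mathbb Q\mid \alpha+\rho g\in A_N\}.$$

Since $a=\alpha+cg$ is not a centre, there is $d>0$ such that $a+sd$ and $a+2sd$ lie on opposite sides of the cut. The choice of $c$ gives $d\prec g$.

As $K$ is countable, we can thus find nested brackets $[\alpha_j,\alpha_j+g_j]$, with $g_{j+1}\prec g_j$, whose intersection in $K$ is empty. Given any $a\in K$, choose $d$ as before. Almost all these brackets lie between $a+sd$ and $a+2sd$, so that $|a-\alpha_j|\ge d\succ g_j$ for large $j$. Hence Proposition 1.2(iii) applies.

Enumerate the nonzero differential polynomials over $K$ as $P_1,P_2,\dots$, and let $j_l,\varphi_l$ be associated with $P_l$ by that proposition. Put $N(k)=N$ and

$$(R_k):\qquad P_l(y_N)/P_l(\alpha_{j_l})\ge\tfrac12\quad(l\le k).$$

Suppose that $y_N$ is eventually of class $C^l$ for every $l$, and that every $(R_k)$ holds eventually. Then no $P_l(y_N)$ vanishes frequently, so $y_N$ is $K$-hardian. So is $y_0$, which is obtained from $y_N$ by integrations, exponentials and field operations.

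*Case 2: the derivations can always be continued.* Choose centres as in Lemma 2.3. For each $i$, fix nested brackets $J_{i,1}\supset J_{i,2}\supset\cdots$ of $(A_i,B_i)$ with empty intersection in $K$. If the index $m$ of Lemma 2.3(iii) exists, put $w_i=e_i/\varphi$ for $i\ge m$. Put $N(k)=k$ and

$$(R_k):\qquad y_i\in J_{i,k}\quad(i\le k),\qquad w_{i+1}\le16\log^2w_i\quad(m\le i<k).$$

The second group is omitted if $m$ does not exist.

Suppose that an infinite string $(y_0,y_1,\dots)$ eventually satisfies every $(R_k)$. Then $d\prec e_i$ for $d\in D_i$, and $e_i\prec d$ for all other positive $d\in K$. In particular, $e_i$ is not integrable for $i\geq1$. If $D_{i+1}\subsetneq D_i$, then $e_{i+1}\prec e_i$. If $m$ exists and $i\ge m$, then $w_i\to+\infty$ and the second group gives $e_{i+1}\prec e_i$ again. By Lemma 2.1, $e_0$ is $K$-hardian, and so is $y_0$.

*Step 3: deformations.* Fix $k$. In Case 1, let $\tau$ be a primitive of $\min\{\varphi_1,\dots,\varphi_k\}$, and let $r_k\ge 1$ bound the orders of $P_1,\dots,P_k$. In Case 2, let $r_k=1$, and let $\tau$ be a primitive of $\varphi$ if $m$ exists and $\tau=t$ otherwise. In all cases $\tau$ increases to $+\infty$.

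Let $y$ be a string of level $N(k)$ whose top is eventually $b\in K$, and let $c\in K$, $c\le b$. Consider a large time $T$ and a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes up to $\tau(T)$ and satisfies $|\chi^{(l)}|\le1$ for $1\le l\le r_k$. Put $\theta=\chi\circ\tau$.

The corresponding *deformation of $y$ towards $c$* is the string which agrees with $y$ up to $T$ and has top $(1-\theta)b+\theta c$ afterwards. There is one exception. In Case 2 with $m<k$, we form this convex combination in the coordinate $w_k^{-1/2}$ instead. Either way, the top moves continuously and monotonically from $b$ to $c$ as $\theta$ goes from $0$ to $1$.

We claim that there is a bracket $I_k$ at level $N(k)$ with the following property. *If $b,c\in I_k$, then for all large $T$, and for every $\chi$ as above, the deformation satisfies $(R_k)$ on $[T,+\infty[$. If moreover $c\in B_{N(k)}$, it also satisfies $y_0>f$ there.*

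Let $z$ be the string with top $c$ that has the same lower components as $y$ at some fixed large time. All deformations with larger $T$ lie between $z$ and $y$. By (2.3), this proves the last assertion.

In Case 1, take $I_k$ inside $[\alpha_{j_l},\alpha_{j_l}+g_{j_l}]$ for all $l\le k$. The deformed top is $\alpha_{j_l}+g_{j_l}Y$, where $Y=p+\theta q$ with $p,q\in K$ bounded. The derivation $\delta=\varphi_l^{-1}d/dt$ preserves the bounded elements of $K$, and $\delta\tau$ is bounded. Hence $Y,\delta Y,\dots,\delta^{r_k}Y$ are bounded on a fixed half-line, uniformly in $T$ and $\chi$. Proposition 1.2(iii) now gives $(R_k)$.

In Case 2, Lemma 2.3(ii) provides $I_k$ such that $y$ and $z$ eventually satisfy the first group of $(R_k)$. Then so do all the deformations. If $m<k$, we can also ensure in this way that $w_m,\dots,w_k$ tend to $+\infty$, uniformly in $T$ and $\chi$.

It remains to check the second group. Regard $\tau$ as the variable, so that $d\log w_i/d\tau=w_{i+1}$. The function $w_k^{-1/2}$ interpolates between two elements of $K$ which tend to $0$, together with their $\tau$-derivatives. So

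$$\Big|\frac{d}{d\tau}w_{i+1}^{-1/2}\Big|\le1 \tag{2.4}$$

holds for $i+1=k$, on a half-line independent of $T$ and $\chi$.

Suppose that (2.4) holds on $[\tau-1,\tau]$, and put $h=w_{i+1}(\tau)^{-1/2}\le1$. On $[\tau-h,\tau]$ we have $w_{i+1}\ge1/(4h^2)$ and $w_i\ge1$. Hence $\log w_i(\tau)\ge1/(4h)$, which means that $w_{i+1}\le16\log^2w_i$ at $\tau$. Since $w_i$ is large, it follows that

$$\Big|\frac{d}{d\tau}w_i^{-1/2}\Big|=\frac{w_{i+1}}{2\sqrt{w_i}}\le\frac{8\log^2w_i}{\sqrt{w_i}}\le1 .$$

Descending induction on $i$ gives the second group of $(R_k)$, on a half-line independent of $T$ and $\chi$. The claim is proved.

By shrinking the brackets successively, we may assume that $I_{k+1}\subset I_k$ in Case 1. In Case 2 we may assume, by Lemma 2.3(ii), that $c\in I_k$ whenever $c\in K$ and $\Lambda_k(c)\in I_{k+1}$. Let $\beta_k$ be the right endpoint of $I_k$.

*Step 4: construction.* At the start of stage $k$ we have a string of level $N(k)$ whose top is eventually $\beta_k$. At stage $1$, any string with top $\beta_1$ will do. We deform the string twice.

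First, choose $T_k\ge k$ later than all the transitions and contacts of the previous stages. Take it so large that $y_0>f$ on $[T_k,+\infty[$ and that the claim applies to deformations towards the left endpoint of $I_k$. If $\chi$ rises to $1$ and stays there, (2.3) gives a time $t^*>T_k$ at which $y_0<f$. Let $\chi$ return to $0$ after $\tau(t^*)$, and denote by $y^\rho$, $\rho\in[0,1]$, the deformation given by $\rho\chi$.

The function $y_0^\rho(t)$ is continuous in $(\rho,t)$ and nonincreasing in $\rho$. By (2.3), $y_0^1>f$ beyond some time $T'$, and hence the same holds for every $y_0^\rho$. The set

$$\{(\rho,t)\in[0,1]\times[T_k,T']\mid y_0^\rho(t)\le f(t)\}$$

is compact and nonempty, and it has no point with $\rho=0$. Take the least $\rho$ occurring in it. Then $y_0^\rho\ge f$ on $[T_k,+\infty[$, with equality at some point. We replace $y$ by $y^\rho$, whose top is again eventually $\beta_k$.

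Second, after a much later time, deform the string towards $c\in I_k\cap B_{N(k)}$, letting $\chi$ rise to $1$ and stay there. In Case 1 take $c=\beta_{k+1}$. In Case 2 take $c\in K$ with $\Lambda_k(c)=\beta_{k+1}$, and afterwards append $y_{k+1}=\Lambda_k(y_k)$ to the string. By the claim, $(R_k)$ and $y_0\ge f$ are preserved. The new top is eventually $\beta_{k+1}$, which completes stage $k$.

Each bounded interval is affected by only finitely many stages. The limiting string satisfies $(R_k)$ and $y_0\ge f$ on $[T_k,T_{k+1}]$, with $y_0=f$ at some point of this interval. Since $(R_{k+1})$ eventually implies $(R_k)$, every requirement holds eventually. In Case 1, we also take $T_k$ so large that the finitely many germs used at stage $k$ are of class $C^k$ beyond $T_k$. By Step 2, $y_0$ is $K$-hardian. This contradicts our initial supposition. $\square$

**Corollary 2.2.** *Let $K$ be a countable Hardy field, let $Z$ be the range of a sequence tending to $+\infty$, and let $z:Z\to\mathbb R^n$. Then there are a countable Hardy field $L\supset K$ and $a\in L^n$ such that $a=z$ on an unbounded subset of $Z$.*

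**Proof.** Apply Theorem 2.1 to the function equal to $z_1$ on $Z$ and to $-\infty$ elsewhere. Restrict $Z$ to the points of contact, adjoin the germ obtained, and repeat with the other coordinates. $\square$

# 3. Existence of solutions

The first lemma splits an arbitrary continuous function into a Hardy part and a bounded part which oscillates in every direction.

**Lemma 3.1.** *Let $K$ be a countable Hardy field and let $x$ be a continuous germ with values in $\mathbb R^n$. There are a countable closed Hardy field $L\supset K$, a vector $a\in L^n$, a matrix $M\in L^{n\times m}$ of rank $m$, $0\le m\le n$, and a bounded germ $u$ with values in $\mathbb R^m$, such that*

$$x=a+Mu$$

*and $\langle q,u\rangle$ has no limit for any $q\in\mathbb R^m\setminus\{0\}$.*

**Proof.** We first show, by induction on $n$, that every continuous $x$ can be written as $Mu$, where $M$ has full column rank over a countable Hardy field extension, $u$ is bounded, and the limit points of $u$ span $\mathbb R^m$.

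If $x_1=0$ eventually, we discard this coordinate. Otherwise Theorem 2.1, applied to $\log|x_1|$, gives a $K$-hardian $b>0$ with $|x_1|\le b$, and with equality along a sequence $Z$ tending to $+\infty$. Put $u_1=x_1/b$.

By Corollary 2.2, after a further extension and after shrinking $Z$, there is a vector $h$ of Hardy germs such that $\tilde x=(x_2,\dots,x_n)-x_1h$ vanishes on $Z$. By induction, $\tilde x=\tilde M\tilde u$ over a further extension. Since $\tilde M$ has full column rank, $\tilde u$ vanishes on $Z$ for large $t$. Put

$$M=\begin{pmatrix}b&0\\ bh&\tilde M\end{pmatrix},\qquad u=(u_1,\tilde u).$$

One of the limit points of $u$ is $(\pm1,0)$, and every limit point of $\tilde u$ is the projection of a limit point of $u$. So the limit points of $u$ span.

Now use Corollary 2.2 to choose $a$ with $x=a$ frequently, and apply the above to $x-a$. Then $0$ is also a limit point of $u$. If $\langle q,u\rangle$ converges, its limit is $0$. So $q$ is orthogonal to all the limit points of $u$, and $q=0$. Finally, enlarge the field to a countable closed one. $\square$

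**Lemma 3.2.** *Let $L$ be a closed Hardy field, let $\varepsilon\in L$ be positive and non-integrable, and put $\delta=\varepsilon^{-1}d/dt$. If $u_0\in L^m$ and $B\in L^{m\times m}$ are bounded, then $u=u_0+B\,\delta u$ has a bounded solution in $L^m$.*

**Proof.** Let $\mathcal O$ be the ring of bounded elements of $L[\mathrm i]$. The elements of $\delta\mathcal O$ tend to $0$. We prove by induction on $m$ that $\mathcal L=A-B\delta$ maps $\mathcal O^m$ onto itself whenever $A\in GL_m(\mathcal O)$ and $B\in\mathcal O^{m\times m}$. The lemma follows by taking real parts.

There is $w\ne0$ such that $Bw$ and $\mathcal Lw$ are linearly dependent over $L[\mathrm i]$. If $B$ is singular, take $w$ in its kernel. Otherwise, by the cyclic vector lemma and Proposition 1.2(ii), the differential module given by $\delta-B^{-1}A$ has a submodule of dimension one, and we take a generator of it.

Scale $w$ so that it is bounded and one of its coordinates is a unit of $\mathcal O$. Since $\mathcal Lw-Aw\to0$, the vector $\mathcal Lw$ has the same two properties. Hence $Bw=b\,\mathcal Lw$ with $b\in\mathcal O$, and

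$$\mathcal L(yw)=(y-b\,\delta y)\,\mathcal Lw\qquad(y\in L[\mathrm i]).$$

Choose $U,V\in GL_m(\mathcal O)$ with first columns $w$ and $\mathcal Lw$, respectively. The operator $V^{-1}\mathcal LU$ has the same form as $\mathcal L$, because $AU-B(\delta U)\in GL_m(\mathcal O)$. It is block upper triangular, with first diagonal entry $1-b\delta$. We solve the last $m-1$ equations by induction, and then the first one by Proposition 1.2(ii). $\square$

**Theorem 3.1.** *Let $\sigma$ be a convex system which is semialgebraic over a closed Hardy field $H$, for instance over a maximal Hardy field. Then the following conditions are equivalent:*

*(i) $\sigma$ is consistent;*

*(ii) $\sigma$ has a solution in $H^n$.*

**Proof.** Only (i) $\Rightarrow$ (ii) needs proof. Taking $(x,\dots,x^{(r-1)})$ as the unknown, we may assume that $r=1$. Let $K$ be a countable elementary subfield of $H$ containing the coefficients of $\sigma$. By Proposition 1.1(ii), it is enough to find a solution in some closed Hardy field $L\supset K$.

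Let $x$ be a solution, and write $x=a+Mu$ over $L$ as in Lemma 3.1. If $m=0$, then $(a(t),a'(t))\in F(t)$ frequently, hence eventually, and we are done. Let $m\ge1$. The function $u$ is locally absolutely continuous, because $M$ has a left inverse over $L$. Let $\kappa$ be an integer bound for the Euclidean norm $\|u\|$, and put

$$C=\{(p,v)\in L^m\times L^m\mid \|p\|\le\kappa,\ (a+Mp,\ a'+M'p+Mv)\in F\},$$

$$V=\{v\in L^m\mid (p,v)\in C\ \text{for some }p\}.$$

These sets are convex and semialgebraic over $L$. The same formulas define real convex sets $C(t)$ and $V(t)$, and $u'(t)\in V(t)$ for almost all large $t$. In particular $V\neq\emptyset$.

We claim that $V$ contains a ball about $0$ whose radius is not integrable. Otherwise $V\ne L^m$, and the distance from $0$ to $L^m\setminus V$, which is an element of $L$, is integrable. So there is $v_0\notin V$ with $\|v_0\|$ integrable. The separation theorem [14, Theorem 11.3] transfers to the real closed field $L$. It gives $q\in L^m$ with $\|q\|=1$ and $\langle q,v\rangle\ge\langle q,v_0\rangle$ for all $v\in V$. Consequently, for almost all large $t$,

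$$\langle q,u\rangle'\ge-\|v_0\|-\kappa\|q'\|.$$

The right-hand side is integrable, since $q$ is a bounded Hardy vector. As $\langle q,u\rangle$ is bounded, it converges. Moreover, $q$ tends to a real unit vector $q_\infty$. Hence $\langle q_\infty,u\rangle$ converges, contrary to Lemma 3.1. This proves the claim.

Fix rational points $\pi_0,\dots,\pi_m$ spanning a simplex $\Delta$ with $0$ in its interior. By the claim, there are a non-integrable $\varepsilon>0$ in $L$ and points $p_j$ such that $(p_j,\varepsilon\pi_j)\in C$ for $j=0,\dots,m$. Let $\pi\mapsto u_0+B\pi$ be the affine map sending each $\pi_j$ to $p_j$. Its coefficients are bounded, and convexity gives

$$(u_0+B\pi,\ \varepsilon\pi)\in C\qquad\text{for all }\pi\in L^m\text{ lying in }\Delta. \tag{3.1}$$

By Lemma 3.2, there is a bounded $\hat u\in L^m$ with $\hat u=u_0+B\hat u'/\varepsilon$. Its derivative is integrable, so $\pi=\hat u'/\varepsilon$ tends to $0$ and lies in $\Delta$. By (3.1), $(\hat u,\hat u')\in C$. Therefore $a+M\hat u\in L^n$ is a solution of $\sigma$. $\square$

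Conditions at infinity can be added to the system.

**Corollary 3.1.** *Let $\sigma$ and $H$ be as in Theorem 3.1. Suppose that some coordinates of the unknown are required to be bounded, to tend to $0$, or to tend to $+\infty$ or $-\infty$. If $\sigma$ has a solution satisfying these requirements, then it has one in $H^n$.*

**Proof.** Let $K$ be as in the preceding proof. If $x_1\to0$, Theorem 2.1 gives a $K$-hardian $y\ge|x_1|$ with equality frequently. Since $y$ has a limit, $y\to0$, and we add the constraint $|x_1|\le y$ to $\sigma$. If $x_1\to+\infty$, we obtain in the same way a Hardy minorant tending to $+\infty$. The other requirements are treated similarly, extending the field each time.

Theorem 3.1 then gives a solution, with the required behaviour, in a closed Hardy field containing $K$. This behaviour is expressible by means of $\preceq$, so Proposition 1.1(ii) applies. $\square$

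**Corollary 3.2.**

*(i) A semialgebraic convex system is consistent if and only if it has a solution in $\mathbb T^n$.*

*(ii) There is an algorithm which decides whether a rational convex system is consistent.*

*(iii) Let $\sigma_p$, $p\in\mathbb R^k$, be convex systems given by $F_p(t)=\{X\mid(p,t,X)\in\Phi\}$, where $\Phi$ is semialgebraic over $\mathbb Q$. Then $\{p\mid\sigma_p\text{ is consistent}\}$ is semialgebraic over $\mathbb Q$, and a description of it can be computed.*

*These statements remain true if requirements as in Corollary 3.1 are added.*

**Proof.** Consider the formula

$$\vartheta(p):\qquad\exists\,\tau\ \exists\,x\ \big(\tau'=1\ \text{ and }\ (p,\tau,x,x',\dots,x^{(r)})\in\Phi\big).$$

Let $H$ be a maximal Hardy field. In $H$, the equation $\tau'=1$ means $\tau=t+c$ with $c\in\mathbb R$, and a witness $x$ yields the solution $x(t-c)$ of $\sigma_p$. By Theorem 3.1, a convex $\sigma_p$ is therefore consistent if and only if $\vartheta(p)$ holds in $H$.

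By Proposition 1.1(iii), this is equivalent to $\vartheta^*(p)$, and hence to the truth of $\vartheta(p)$ in $\mathbb T$. The translations of $t$ induce automorphisms of $\mathbb T$, so that we can take $\tau=t$ there. Treating the real coefficients of a system as parameters, we obtain (i).

Statement (ii) follows from the decidability of $\mathbb T$. For (iii), enumerate the formulas of ordered rings and test each for equivalence with $\vartheta$ on the constants. The requirements of Corollary 3.1 can be written into $\vartheta$. $\square$

**Example 3.1.** For $c>0$, consider the semi-infinite system

$$\sigma_c=\{x>0;\quad x'>0;\quad x''-(2s+1)x'+cs^2x\ge0,\ s\in\mathbb R\}.$$

Minimizing over $s$ and putting $v=x'/x>0$, we can write the weak inequalities as

$$v'\ge v+(c^{-1}-1)v^2.$$

If $c>1$, then $e^{\lambda t}$ is a solution for large $\lambda$. If $c=1$, then $\exp(e^t)$ is a solution, and every solution eventually exceeds $\exp(\gamma e^t)$ for some $\gamma>0$.

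If $c<1$, then $v$ blows up in finite time and $\sigma_c$ is inconsistent. Nevertheless, it has solutions on every bounded interval, obtained by starting with $v$ small. Moreover, each of its finite subsystems is solved by $e^{\lambda t}$ with $\lambda$ large.

Convexity cannot be dropped from Theorem 3.1.

**Example 3.2.** The system $\{x''+x=0;\ x^2+x'^2=1\}$ is consistent, but all its solutions oscillate. If the second equation is replaced by $x^2+x'^2\le1$, the system becomes convex and acquires the Hardy solution $0$.

The classical device of spherical averaging (see, e.g., [12]) carries these results over to elliptic inequalities.

**Corollary 3.3.** *Let $d\ge2$, and let $G(t)\subset\mathbb R^{n(k+1)}$, $k\geq 1$, be convex sets whose graph is semialgebraic over $\mathbb Q$. It is decidable whether*

$$(u,\Delta u,\dots,\Delta^ku)(\xi)\in G(\|\xi\|) \tag{3.2}$$

*has a solution $u$ of class $C^{2k}$, with values in $\mathbb R^n$, outside some ball of $\mathbb R^d$. If it has one, then it has a radial solution whose profile lies in a Hardy field.*

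**Proof.** Let $x(t)$ be the mean of a solution over the sphere of radius $t$. The mean of $\Delta u$ is $x''+(d-1)x'/t$, and similarly for the iterates of $\Delta$. The mean of a continuous function with values in a finite-dimensional convex set belongs to that set. Hence (3.2) is solvable if and only if its radial version is, and the latter is a rational convex system. Apply Theorem 3.1 and Corollary 3.2. $\square$

This covers, for instance, positive solutions of Lane–Emden systems of inequalities with rational exponents $\ge1$, power weights with rational exponents, and Hardy potentials with rational coefficients.

# 4. Consequence relations

Throughout this section $\sigma$ is a convex system, semialgebraic over a closed Hardy field $H$, and $a\in H^{n(r+1)}$, $b\in H$. We say that a linear relation is a *recurrent consequence* of $\sigma$ if every solution of $\sigma$ satisfies it on a set of positive measure in every half-line. We say that it is a *Hardy consequence* if every solution in $H^n$ satisfies it eventually.

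**Proposition 4.1.** *The inequality $\langle a,X\rangle>b$ is a recurrent consequence of $\sigma$ if and only if it is a Hardy consequence of $\sigma$. The same holds for $\langle a,X\rangle\ge b$. Both properties are decidable when $\sigma$ is rational and the entries of $a$ and $b$ belong to $\mathbb Q(t)$.*

**Proof.** The strict inequality fails to be a recurrent consequence exactly when the convex system $\sigma\cup\{\langle a,X\rangle\le b\}$ is consistent. It fails to be a Hardy consequence exactly when this system has a solution in $H^n$. These conditions are equivalent by Theorem 3.1. For the weak inequality, use $\sigma\cup\{\langle a,X\rangle<b\}$. Decidability follows from Corollary 3.2. $\square$

For equations we obtain an oscillation criterion.

**Corollary 4.1.** *Assume that $\langle a,X\rangle$ does not involve $x^{(r)}$. Then $\langle a,X\rangle-b$ has arbitrarily large zeros for every solution of $\sigma$ if and only if $\langle a,X\rangle=b$ is a Hardy consequence of $\sigma$.*

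**Proof.** The function $\langle a,X\rangle-b$ is continuous. So it has no large zeros exactly when it is eventually positive or eventually negative. Apply Theorem 3.1 to $\sigma\cup\{\langle a,X\rangle>b\}$ and to $\sigma\cup\{\langle a,X\rangle<b\}$. $\square$

In Proposition 4.1, recurrence cannot be strengthened to eventual validity.

**Example 4.1.** The only Hardy solution of $\sigma=\{x''+x=0\}$ is $0$. Thus $x\ge0$ is a Hardy consequence of $\sigma$. The solution $\sin t$ satisfies this inequality on a set of positive measure in every half-line, but not eventually.

Accordingly, our results do not decide whether an inequality holds eventually along every solution. Nor do they cover prescribed initial values, or the discrete-time analogue of Theorem 3.1, which would extend [8] and [16] from polyhedra to convex semialgebraic relations.

## REFERENCES

[1] M. Aschenbrenner, L. van den Dries and J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*, Annals of Mathematics Studies 195, Princeton University Press, Princeton, 2017.

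[2] M. Aschenbrenner, L. van den Dries and J. van der Hoeven, Maximal Hardy fields, arXiv:2304.10846 (2023).

[3] M. Aschenbrenner, L. van den Dries and J. van der Hoeven, Filling gaps in Hardy fields, preprint (2023).

[4] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

[5] M. Boshernitzan, Hardy fields and existence of transexponential functions, *Aequationes Mathematicae* 30 (1986) 258-280.

[6] M. A. Goberna and M. M. L. Rodríguez, Analyzing linear systems containing strict inequalities via evenly convex hulls, *European Journal of Operational Research* 169 (2006) 1079-1095.

[7] J. van der Hoeven, *Transseries and Real Differential Algebra*, Lecture Notes in Mathematics 1888, Springer, Berlin, 2006.

[8] T. Karimov, J. Ouaknine and J. Worrell, Termination is decidable for linear constraint loops over the reals, arXiv:2612.11770 (2026).

[9] A. Kneser, Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen, *Mathematische Annalen* 42 (1893) 409-435.

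[10] H. W. Kuhn, Solvability and consistency for linear equations and inequalities, *American Mathematical Monthly* 63 (1956) 217-232.

[11] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, Providence, 1964.

[12] E. Mitidieri, Nonexistence of positive solutions of semilinear elliptic systems in $\mathbb R^N$, *Differential and Integral Equations* 9 (1996) 465-479.

[13] J. Ouaknine, J. Sousa-Pinto and J. Worrell, On the polytope escape problem for continuous linear dynamical systems, arXiv:1507.03166 (2015).

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] G. Sjödin, Hardy-fields, *Arkiv för Matematik* 8 (1970) 217-237.

[16] On the termination of linear constraint loops, arXiv:2612.20477 (2026).
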